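\documentclass[a4paper,runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\DLliteR}{\textsl{DL-Lite}_{\mathcal R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\default}{\mathrm{D}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\stru}[1]{\langle #1\rangle}
\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\ovr}{\mathtt{ovr}}
\newcommand{\imp}{\mathtt{imp}}
\newcommand{\rif}{\leftarrow}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\sk}{\mathit{sk}(N)}
\newcommand{\fin}{\mathit{fin}(N)}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\umodels}{\models_{\mathrm{u}}}
\newcommand{\EndEx}{\mbox{}~\hfill$\Diamond$}

\title{A Note on the Correctness of Datalog Reasoning\\ on $\DLliteR$ with Defeasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
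\subtitle{A Repaired Translation with a Short Proof}
\titlerunning{Correctness of Datalog Reasoning on $\DLliteR$ with Defeasibility}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bozzato, Eiter and Serafini translate $\DLliteR$ knowledge bases with
defeasible axioms into datalog under answer set semantics. Their main theorem
says that the translation is sound and complete for instance checking. We show
that, for the program they give, the theorem fails on a knowledge base with
four axioms. We repair the program and prove the same statement for all
knowledge bases in their normal form, under the conventions adopted for their
theorem: unique names, Herbrand models, and exceptions on named individuals.
The proof is short and self-contained. It treats all axioms as two-literal
clauses over a finite domain, where entailment is graph reachability. For
exception-safe knowledge bases, the last two conventions can be dropped. For
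arbitrary knowledge bases, no polynomial-time translation with a fixed set of
rules remains correct once they are dropped, unless
$\mathrm{NP}=\mbox{co-NP}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the approach of \emph{justifiable exceptions}~\cite{BES18}, an individual is
exempt from a defeasible axiom only if it provably violates that axiom.
Bozzato, Eiter and Serafini~\cite{BES19} apply this approach to the description
logic (DL) $\DLliteR$. They associate a datalog program $PK(\K)$ with every
defeasible knowledge base (DKB) $\K$ in normal form. Their main theorem
\cite[Theorem~1]{BES19} states that
\[
  \K\models q \quad\text{iff}\quad PK(\K)\models O(q)
\]
for all instance queries $q$ of the form $A(a)$ or $R(a,b)$, where $O(q)$ is
the datalog atom for $q$. The proof is a sketch that adapts the one
in~\cite{BES18}. It builds answer sets from models and models from answer sets,
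and both constructions have to be checked against more than fifty rules.

This statement cannot be proved as it stands, because it is false. The program
misses some of the negative consequences that justify exceptions, and it merges
unnamed individuals that must be kept apart. We therefore prove the equivalence
for a repaired program. The class of DKBs, the queries and the format of the
translation (a fixed set of rules plus input facts) stay the same.

\smallskip\noindent
Our contributions are the following:
\begin{itemize}[label=--,leftmargin=*]
\item
In Section~\ref{sec:dkb} we restate the semantics used for the theorem
in~\cite{BES19} (unique names, Herbrand models, exceptions on named
individuals) in terms of two-literal clauses.
\item
In Section~\ref{sec:translation} we give two counterexamples, define the
repaired program by six rule schemata, and prove it correct under this
semantics for every DKB in normal form. One lemma replaces the Herbrand domain
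by a finite one, and another describes entailment there by paths in a graph.
The program computes these paths, so no induction over its individual rules is
needed. No result of~\cite{BES18,BES19,BES22} is used.
\item
In Section~\ref{sec:complexity}, which the main proof does not need, we allow
arbitrary models and exceptions, still with unique names. The repaired program
remains correct for the exception-safe DKBs of the journal
version~\cite{BES22}. For arbitrary DKBs, instance checking becomes NP-hard,
which rules out any repair in the same format unless
$\mathrm{NP}=\mbox{co-NP}$.
\end{itemize}

\section{Preliminaries}
\label{sec:prelims}

\noindent\textbf{Description Logics and $\DLliteR$ language.}
We write $A,B,C$ for concept names, $R,S$ for role names and $a,b$ for
individuals. A \emph{DL literal} is an atom $A(c)$ or $R(c,d)$, or the negation
of one; we identify $\neg\neg l$ with $l$. An \emph{assertion} is a DL literal
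or has the form $\exists R(c)$ or $\neg\exists R(c)$. The axioms in the
\emph{normal form} of~\cite{BES19} are listed in the first column of
Table~\ref{tab:nf}. We call $A\isa\exists R$ an \emph{existential axiom}, and
the axioms in the last four rows \emph{role axioms}.

\smallskip\noindent\textbf{Datalog Programs and Answer Sets.}
A ground rule has the form
$h\rif b_1,\dots,b_k,$ $\naf b_{k+1},\dots,\naf b_m$, where $h$ and the $b_i$
are atoms or strongly negated atoms. A rule with variables stands for its
ground instances. The \emph{reduct} of a program $P$ by a set $M$ of literals
is obtained by deleting the rules that contain some $\naf b$ with $b\in M$, and
then deleting all remaining conditions $\naf b$. The set $M$ is an \emph{answer
set}~\cite{GL91} if it is the least set closed under this reduct and is
\emph{consistent}, i.e., contains no pair $p,\neg p$. We write $P\models p$ if
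$p$ belongs to every answer set.

\section{DL Knowledge Base with Justifiable Exceptions}
\label{sec:dkb}

\noindent\textbf{Syntax.}
A \emph{DKB in normal form} is a finite set $\K$ of strict axioms $\alpha$ and
defeasible axioms $\default(\alpha)$, with $\alpha$ as in Table~\ref{tab:nf}.
We may assume that no axiom occurs in both ways, since its defeasible copy
could never be overridden. We fix $\K$ and let $N$ be its set of individuals.
A \emph{query} is an atom $A(a)$ or $R(a,b)$ over the symbols of $\K$.

\begin{table}[t]
\caption{Normal form axioms, their instances and their standard sets}
\label{tab:nf}
\centering\small
$\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
\text{axiom }\alpha & \ee & \text{clauses of }\alpha(\ee) &
  \text{standard sets for }\stru{\alpha,\ee}\\
\hline
\text{DL literal } l & () & l\lor l & \{\neg l\}\\
A\isa B & x & \neg A(x)\lor B(x) & \{A(x),\neg B(x)\}\\
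A\isa\neg B & x & \neg A(x)\lor\neg B(x) & \{A(x),B(x)\}\\
\exists R\isa B & x & \neg R(x,z)\lor B(x)\ \text{ for all } z &
  \{\exists R(x),\neg B(x)\}\\
A\isa\exists R & x & \neg A(x)\lor R(x,f_\alpha(x)) &
  \{A(x),\neg\exists R(x)\}\\
R\isa S & (x,y) & \neg R(x,y)\lor S(x,y) & \{R(x,y),\neg S(x,y)\}\\
\mathrm{Dis}(R,S) & (x,y) & \neg R(x,y)\lor\neg S(x,y) & \{R(x,y),S(x,y)\}\\
\mathrm{Inv}(R,S) & (x,y) &
  \begin{array}[t]{@{}l@{}}\neg R(x,y)\lor S(y,x),\\ \neg S(y,x)\lor R(x,y)\end{array} &
  \begin{array}[t]{@{}l@{}}\{R(x,y),\neg S(y,x)\},\\ \{S(y,x),\neg R(x,y)\}\end{array}\\
\mathrm{Irr}(R) & x & \neg R(x,x)\lor\neg R(x,x) & \{R(x,x)\}\\
\hline
\end{array}$
\end{table}

\smallskip\noindent\textbf{Semantics.}
A \emph{frame} is a set $\Delta\supseteq N$ with a Skolem function
$f_\alpha:\Delta\to\Delta$ for each existential axiom $\alpha$ of $\K$, strict
or defeasible. The \emph{Herbrand frame} $\sk$ consists of all terms built from
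$N$ with the symbols $f_\alpha$. An \emph{interpretation} on a frame is a set
of atoms over its elements. For a tuple $\ee$ of elements, the \emph{instance}
$\alpha(\ee)$ is the set of clauses shown in Table~\ref{tab:nf}. Each of them
is a Horn clause with two literals, which may coincide.

The theorem in~\cite[Section~4]{BES19} is set under the unique name assumption
and on Herbrand models over $\sk$, with exceptions on the individuals of $\K$.
The next two definitions are those of~\cite{BES19} with these conventions
spelled out.

\begin{definition}[clashing assumptions and sets]
\label{def:clash}
A \emph{clashing assumption} is a pair $\stru{\alpha,\ee}$ with
$\default(\alpha)\in\K$ and $\ee$ a tuple over $N$ of the appropriate length.
A \emph{clashing set} for it is a set $Z$ of assertions without Skolem
functions such that, in first-order logic, $Z$ is satisfiable and
$Z\cup\alpha(\ee)$ is not.
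\end{definition}

\begin{definition}[models, justification, entailment]
\label{def:just}
Let $\chi$ be a set of clashing assumptions. An instance $\alpha(\ee)$ is
\emph{exempt} if $\stru{\alpha,\ee}\in\chi$. A \emph{$\chi$-model} on a frame
is an interpretation that satisfies all non-exempt instances, over that frame,
of the strict and defeasible axioms of $\K$. The set $\chi$ is \emph{justified}
if there is a $\chi$-model on $\sk$ and each member of $\chi$ has a clashing
set that is true in all $\chi$-models on $\sk$. We write $\K\models q$ if, for
every justified $\chi$, the query $q$ is true in all $\chi$-models on $\sk$.
\end{definition}

Thus a $\chi$-model $\I$ is what~\cite{BES19} calls a CAS-model
$\stru{\I,\chi}$, and defeasible axioms hold without exception on unnamed
elements. As in~\cite[Table~1]{BES22}, it suffices to consider the
\emph{standard sets} in the last column of Table~\ref{tab:nf}.

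\begin{lemma}
\label{lem:standard}
Every clashing set for $\stru{\alpha,\ee}$ entails a standard set for it. Hence
$\chi$ is justified iff there is a $\chi$-model on $\sk$ and $\chi$ consists
exactly of the clashing assumptions that have a standard set true in all
$\chi$-models on $\sk$.
\end{lemma}

\begin{proof}
A clashing set $Z$ entails the negation of $\alpha(\ee)$, which is equivalent
to the standard set except in two cases. If $\alpha=A\isa\exists R$, then $Z$
entails $A(x)$ and $\neg R(x,f_\alpha(x))$. Since $Z$ does not mention
$f_\alpha$, it entails $\neg\exists R(x)$. If $\alpha=\mathrm{Inv}(R,S)$, then
$Z$ entails that exactly one of $R(x,y)$ and $S(y,x)$ holds. The atoms in $Z$,
together with a fresh witness for each positive existential assertion in $Z$,
form a model of $Z$. So $Z$ contains one of the two atoms, and entails the
negation of the other.

For the second claim, it remains to note that a standard set that is true in
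some $\chi$-model is satisfiable and contradicts $\alpha(\ee)$. It is therefore
a clashing set, and $\stru{\alpha,\ee}\in\chi$.
\qed
\end{proof}

\section{Datalog Translation for $\DLliteR$ DKB}
\label{sec:translation}

The program $PK(\K)$ of~\cite{BES19} propagates known literals along the axioms
and their contrapositives. It represents all witnesses of an existential axiom
$\alpha$ by one constant $\aux^\alpha$. Each of these choices leads to wrong
answers. From now on we write $A(c)$ and $R(c,d)$ also for the datalog atoms
$\mathtt{instd}(c,A)$ and $\mathtt{tripled}(c,R,d)$, so that $O(q)$ is
simply~$q$.

\begin{example}
\label{ex:neg}
Let $\K_1=\{A(a),\ \default(A\isa B),\ B\isa C,\ \default(B\isa\neg C)\}$ and
$\chi=\{\stru{A\isa B,a}\}$. Then $\{A(a)\}$ is a $\chi$-model. In every
$\chi$-model, $B(a)$ would imply both $C(a)$ and $\neg C(a)$, so the clashing
set $\{A(a),\neg B(a)\}$ is true. Hence $\chi$ is justified and
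$\K_1\not\models B(a)$.

Write $o_1,o_2$ for the atoms that override the two defeasible axioms at $a$,
and omit the argument $a$. After evaluating the input facts, the relevant rules
of $PK(\K_1)$ \cite[Tables~2, 5 and~6]{BES19} are the fact $A$ and
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
B\rif A,\naf o_1. & \neg A\rif\neg B,\naf o_1. & o_1\rif A,\neg B.\\
C\rif B. & \neg B\rif\neg C. & \\
\neg C\rif B,\naf o_2. & \neg B\rif C,\naf o_2. & o_2\rif B,C.
\end{array}
\]
The reduct by a set containing $o_1$ derives only $A$, so no answer set
contains $o_1$. The only answer set is therefore $\{A,B,C,o_2\}$, and
$PK(\K_1)\models B(a)$. This refutes \cite[Theorem~1]{BES19}. As $\K_1$ has no
roles, the treatment of unnamed individuals plays no part.
\EndEx
\end{example}

\begin{example}
\label{ex:loop}
Let $\K_2=\{A(a),\ A\isa\exists R,\ \mathrm{Inv}(R,S),\ \exists S\isa A,\
\mathrm{Irr}(R)\}$. An infinite $R$-chain gives a model, so
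$\K_2\not\models R(a,a)$. But $PK(\K_2)$ derives $R(a,\aux^\alpha)$, then
$A(\aux^\alpha)$, and then $R(\aux^\alpha,\aux^\alpha)$, whose negation it
derives from $\mathrm{Irr}(R)$. It has no answer set, so
$PK(\K_2)\models R(a,a)$.
\EndEx
\end{example}

\noindent\textbf{Translation rules overview.}
We deal with Example~\ref{ex:loop} by using three copies of each auxiliary
constant. Define the finite frame
\begin{gather*}
\fin=N\cup\{\aux^\alpha_i\mid \alpha\text{ an existential axiom of }\K,\
  i\in\mathbb{Z}/3\mathbb{Z}\},\\
f_\alpha(a)=\aux^\alpha_0\ \text{ for } a\in N,\qquad
f_\alpha(\aux^\beta_i)=\aux^\alpha_{i+1}.
\end{gather*}
We deal with Example~\ref{ex:neg} by deriving implications between literals,
and accepting a literal when its negation implies it. The repaired program
$PK^*(\K)$ consists of the rules
\[
\begin{array}{l@{\qquad}r@{\ }l}
\text{(edge)} & \imp(\neg l,m)\rif & g. \qquad \imp(\neg m,l)\rif g.\\
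\text{(path)} & \imp(k,m)\rif & \imp(k,l),\ \imp(l,m).\\
\text{(lit)}  & l\rif & \imp(\neg l,l).\\
\text{(some)} & \mathtt{some\_rel}(a,R)\rif & R(a,c_i).\\
\text{(none)} & \mathtt{all\_nrel}(a,R)\rif & \neg R(a,c_0),\dots,\neg R(a,c_n).\\
\text{(ovr)}  & \ovr(\alpha,\ee)\rif & Z.
\end{array}
\]
Here $k,l,m$ are DL literals over $\fin=\{c_0,\dots,c_n\}$, and $a\in N$. The
rules (edge) are included for each clause $l\lor m$ of each instance
$\alpha(\ee)$ over $\fin$. Their body $g$ is $\naf\ovr(\alpha,\ee)$ if $\alpha$
is defeasible, and is empty otherwise. The rule (ovr) is included for each
clashing assumption $\stru{\alpha,\ee}$ and each standard set $Z$ for it. In
programs we identify $\exists R(a)$ with $\mathtt{some\_rel}(a,R)$, and
$\neg\exists R(a)$ with $\mathtt{all\_nrel}(a,R)$.

\smallskip\noindent\textbf{Translation process.}
We have described $PK^*(\K)$ by its ground rules, which can be written down in
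polynomial time. It can equally be given as a fixed set of rules plus input
facts, as in~\cite{BES19}. The facts list the axioms and symbols of $\K$, an
enumeration of $\fin$, and the graphs of the $f_\alpha$. The symbol $\imp$
stands for sixteen predicates, one for each choice of sign and arity of the two
literals, which take the symbols of these literals as arguments. Likewise
$\ovr$ stands for one predicate per axiom type. Each schema then becomes a
constant number of rules, whose variables are bound by input facts. The long
body of (none) is evaluated by stepping through the enumeration, as
in~\cite{BES19}.

\smallskip\noindent\textbf{Correctness.}
We first prove the classical fact behind the first three schemata
(cf.~\cite{APT79,EIS76}). Let $F$ be a set of clauses $l\lor m$ over a finite
set of atoms. Its \emph{implication graph} has the literals as nodes, and edges
$\neg l\to m$ and $\neg m\to l$ for each clause. Write $l\reach m$ if there is
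a path, possibly empty, from $l$ to $m$. Note that $l\reach m$ implies
$\neg m\reach\neg l$.

\begin{lemma}
\label{lem:paths}
$F$ is satisfiable iff $U(F)=\{l\mid\neg l\reach l\}$ is consistent. In that
case, $U(F)$ is the set of literals true in all models of $F$.
\end{lemma}

\begin{proof}
In a model, truth propagates along edges, so all literals in $U(F)$ are true.

Suppose that $U(F)$ is consistent. Let $X$ be a consistent set of literals
closed under edges, and let $\neg k\notin X\cup U(F)$. Then
$X\cup\{m\mid k\reach m\}$ is again closed and consistent. Indeed, if
$k\reach m$, then $\neg m\in X$ would give $\neg k\in X$, and $k\reach\neg m$
would give $k\reach m\reach\neg k$. Start with $X=\emptyset$ and repeat this
step. While some atom is undecided by $X$, one of its two literals can serve
as~$k$. We end with a truth assignment closed under edges, i.e., a model
of~$F$. If $l\notin U(F)$, we can begin with $k=\neg l$, and the model then
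falsifies~$l$.
\qed
\end{proof}

Next we show that $\fin$ can replace $\sk$. Call a frame \emph{proper} if the
ranges of the $f_\alpha$ are disjoint from $N$ and from each other, and
$f_\beta(f_\alpha(c))\neq c$ for all $\alpha,\beta,c$. Both $\sk$ and $\fin$
are proper; this is the reason for taking three copies. In a proper frame, the
set $\{c,f_\alpha(c)\}$ has two elements, is not contained in $N$, and
determines $c$ and $\alpha$.

A \emph{test} is an assertion over $N$, where $\neg\exists R(a)$ is admitted
only if $R$ is the role of an existential axiom of $\K$. Queries are tests, and
so are the members of the standard sets of clashing assumptions.

\begin{lemma}
\label{lem:frames}
For every set $\chi$ of clashing assumptions, the existence of a $\chi$-model
and the set of tests true in all $\chi$-models are the same on all proper
frames.
\end{lemma}

\begin{proof}
Let $(\Delta,f)$ and $(\Delta',f')$ be proper frames and $\I$ a $\chi$-model on
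$\Delta$. By symmetry, it suffices to find a $\chi$-model $\J$ on $\Delta'$
such that every test true in $\J$ is true in $\I$.

For $\alpha=A\isa\exists R$, let
$E_\alpha=\{(d,e)\mid R(d,e)\in\I,\ e\notin N\}$. Define a partial map
$\pi:\Delta'\to\Delta$ as follows. It is the identity on $N$. For each nonempty
$E_\alpha$, choose one $(d,e)\in E_\alpha$ and send the whole range of
$f'_\alpha$ to $e$. Call $(c,\alpha)$ \emph{active} if $\pi(c)$ is defined and
is the first component of a pair in $E_\alpha$. Let $\J$ consist of:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item the atoms $B(c)$ such that $\pi(c)$ is defined and $B(\pi(c))\in\I$;
\item the role atoms of $\I$ over $N$;
\item for each active $(c,\alpha)$, with $c'=f'_\alpha(c)$, the role atoms
common to all pairs of $E_\alpha$: that is, $S(c,c')$ if $S(d,e)\in\I$ for all
$(d,e)\in E_\alpha$, and $S(c',c)$ if $S(e,d)\in\I$ for all
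$(d,e)\in E_\alpha$.
\end{enumerate}
In (3), $\pi(c)$ is the first component of some pair in $E_\alpha$, and
$\pi(c')$ is the second component of some such pair. Hence, for every role $S$
and every $x\in\Delta'$:
\begin{equation}
\text{if }\J\models\exists S(x)\text{, then }\pi(x)\text{ is defined and }
\I\models\exists S(\pi(x)).\tag{$*$}
\end{equation}

We check the non-exempt instances. The assertions of $\K$ hold because $\J$ and
$\I$ have the same atoms over $N$.

Consider a concept inclusion at $c$. If $\pi(c)$ is undefined, it holds
vacuously, by (1) and~$(*)$. Otherwise the instance at $\pi(c)$ is not exempt
either, since $\pi(c)=c$ or $\pi(c)\notin N$, and so it holds in $\I$. By (1)
and $(*)$, this settles $A\isa B$, $A\isa\neg B$ and $\exists R\isa B$. For
$\alpha=A\isa\exists R$ and $A(c)\in\J$, it gives
$(\pi(c),f_\alpha(\pi(c)))\in E_\alpha$. So $(c,\alpha)$ is active, and
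$R(c,f'_\alpha(c))\in\J$ by~(3).

An instance of a role axiom concerns only the role atoms between two elements,
possibly equal. If both are in $N$, then $\J$ agrees with $\I$. If they are $c$
and $f'_\alpha(c)$ for an active $(c,\alpha)$, then by properness their role
atoms are exactly those given by (3) for this $(c,\alpha)$. The corresponding
instance holds in $\I$ on every pair of $E_\alpha$, since no such pair lies in
$N$, and Horn clauses are preserved under intersection. In all other cases
there are no role atoms between the two elements, and the instance holds
vacuously.

It remains to compare tests. Literals over $N$ agree, and $(*)$ covers
$\exists R(a)$. Finally, let $\alpha=A\isa\exists R$ and
$\I\models\exists R(a)$. Either $a$ has an $R$-successor in $N$, or
$(a,\alpha)$ is active. In both cases $\J\models\exists R(a)$, which covers
$\neg\exists R(a)$.
\qed
\end{proof}

We can now read off the answer sets. For a set $M$ of literals, let $\chi_M$ be
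the set of clashing assumptions $\stru{\alpha,\ee}$ with
$\ovr(\alpha,\ee)\in M$.

\begin{proposition}
\label{prop:correctness}
The map $M\mapsto\chi_M$ is a bijection from the answer sets of $PK^*(\K)$ to
the justified sets of clashing assumptions. A test belongs to an answer set $M$
iff it is true in all $\chi_M$-models on $\sk$.
\end{proposition}

\begin{proof}
For a set $\chi$ of clashing assumptions, let $L_\chi$ be the least set of
literals closed under the reduct by
$\{\ovr(\alpha,\ee)\mid\stru{\alpha,\ee}\in\chi\}$. Only $\ovr$-atoms occur
under $\naf$, and only those of clashing assumptions occur in rule heads. So
the answer sets are exactly the consistent sets $L_\chi$ with
$\chi_{L_\chi}=\chi$.

Let $F_\chi$ be the set of clauses of the non-exempt instances over $\fin$. Its
models are the $\chi$-models on $\fin$. In the reduct, (edge) and (path)
compute the transitive closure of the implication graph of $F_\chi$. By (lit),
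the DL literals in $L_\chi$ are thus those of $U(F_\chi)$. By
Lemmas~\ref{lem:paths} and~\ref{lem:frames}, $L_\chi$ is consistent iff there
is a $\chi$-model on $\sk$.

Suppose this is the case. Then a test is in $L_\chi$ iff it is true in all
models of $F_\chi$. For literals, this is Lemma~\ref{lem:paths}. For
$\neg\exists R(a)$, it follows by (none). For $\exists R(a)$, it follows by
(some), because the Horn set $F_\chi$ has a least model, and a witness there is
a witness in all models. By Lemma~\ref{lem:frames}, the tests in $L_\chi$ are
therefore those true in all $\chi$-models on $\sk$. By (ovr), the equation
$\chi_{L_\chi}=\chi$ is now the condition of Lemma~\ref{lem:standard}.
\qed
\end{proof}

\noindent
Since queries are tests, we obtain the correctness theorem.

\begin{theorem}
\label{thm:main}
Let $\K$ be any DKB in $\DLliteR$ normal form and $q$ a query. Under unique
names, Herbrand models and exceptions on named individuals
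(Definition~\ref{def:just}),
\[
  \K\models q\quad\text{iff}\quad PK^*(\K)\models O(q).
\]
\end{theorem}

Propagation rules in the style of $PK(\K)$, namely $m\rif\neg l,g$ and
$l\rif\neg m,g$ for a clause $l\lor m$, can be added without changing any
$L_\chi$. The reason is that $U(F)$ is closed under edges: if $\neg k\reach k$
and $k\to m$, then $\neg m\to\neg k\reach k\to m$.

\section{Unrestricted Models and Complexity of Reasoning}
\label{sec:complexity}

The general definitions in~\cite[Section~3]{BES19} are not confined to Herbrand
models. Under unique names, and with names identified with the elements they
denote, they read as follows. Fix a countably infinite domain
$\Delta\supseteq N$. In Definitions~\ref{def:clash} and~\ref{def:just}, allow
clashing assumptions over $\Delta$, and use $\chi$-models on $\Delta$ with
arbitrary functions $f_\alpha$ in place of $\chi$-models on $\sk$. We call
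these models \emph{unrestricted} and write $\umodels$ for the resulting
entailment. The first claim of Lemma~\ref{lem:standard} and both examples hold
unchanged.

Let $\Hb$ be the least interpretation on $\sk$ that satisfies every clause with
a positive literal in every instance of a strict or defeasible axiom of $\K$.
Following~\cite[Definition~8]{BES22}, call $\K$ \emph{exception safe} if, for
every $\default(\alpha)\in\K$ and every tuple $\ee$ over $\sk$, a positive
member of a standard set for $\stru{\alpha,\ee}$ can hold in $\Hb$ only when
$\ee$ is over $N$.

\begin{theorem}
\label{thm:safe}
Let $\K$ be an exception-safe DKB in normal form and $q$ a query. Then
$\K\umodels q$ iff $PK^*(\K)\models O(q)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\umodels$ and $\models$
agree on $\K$. Let $\chi$ be a set of clashing assumptions over $\Delta$, and
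$\chi_N$ its part over $N$. We use two constructions.

(a) A $\chi_N$-model on $\sk$ yields an unrestricted $\chi_N$-model with the
same true tests. Add countably many elements that occur in no atom, and rename
the elements outside~$N$.

(b) An unrestricted $\chi$-model $\I$ yields the $\chi_N$-model
$\I^*=\{p\in\Hb\mid h(p)\in\I\}$ on $\sk$, where $h:\sk\to\Delta$ evaluates
terms. To see this, take a clause of an instance $\alpha(\ee)$ not exempted by
$\chi_N$, with all its negated atoms in $\I^*$. Either $\alpha$ is strict or,
by safety, $\ee=h(\ee)$ is over $N$. So $\I$ satisfies the image of the clause
under $h$. The clause thus has a positive literal $p$ with $h(p)\in\I$, and
$p\in\Hb$ by the definition of $\Hb$.

Let $\chi$ be justified in the unrestricted sense. By (b) and (a), some
unrestricted $\chi$-model satisfies all instances outside $\chi_N$, so
$\chi=\chi_N$. By Lemma~\ref{lem:standard} and (a), $\chi$ is justified on
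$\sk$.

Conversely, let $\chi$ be justified on $\sk$. It has an unrestricted model
by~(a). Let $\stru{\alpha,\ee}\in\chi$, let $Z$ be a standard set for it that
is true in all $\chi$-models on $\sk$, and let $\I$ be any unrestricted
$\chi$-model. As $Z$ holds in $\I^*$, its positive members hold in $\I$ and in
$\Hb$. If $Z$ contains a negated atom $\neg p$, then $p\in\Hb$ by a clause of
$\alpha(\ee)$, while $p\notin\I^*$; hence $p\notin\I$. If
$Z=\{A(a),\neg\exists R(a)\}$, the same argument shows that $R(a,f_\alpha(a))$
is false in $\I$. Since $\alpha(a)$ is exempt, $\I$ remains a $\chi$-model for
every choice of the value $f_\alpha(a)$, so $\I\models\neg\exists R(a)$. Thus
$Z$ holds in $\I$.

The two notions of justification therefore coincide, and (a) and (b) both
preserve the falsity of $q$.
\qed
\end{proof}

Without safety, exceptions can force the choice of existential witnesses, as
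observed in~\cite[Example~7]{BES22}. This is enough to express graph colouring.

\begin{theorem}
\label{thm:hard}
Deciding $\K\umodels q$ for DKBs in normal form is NP-hard. Hence, unless
$\mathrm{NP}=\mbox{\rm co-NP}$, no translation that consists of a fixed set of
rules as in Section~\ref{sec:prelims} and polynomial-time computable facts is
correct for $\umodels$ on all such DKBs.
\end{theorem}

\begin{proof}
Given a graph $G$, let $N=\{1,2,3\}$ and let $\K$ consist of $B(1)$, $B(2)$,
$B(3)$, $\default(B\isa\neg B)$, $\default(A(1))$, the axioms
\[
A\isa\exists R_v,\qquad \mathrm{Inv}(R_v,S_v),\qquad
\exists S_v\isa B_v,\qquad B_v\isa B
\]
for each vertex $v$, and $B_u\isa\neg B_v$ for each edge $uv$. Let $\chi_0$
exempt $B\isa\neg B$ at $1,2,3$, and let $\chi_1$ also exempt $A(1)$. Every
$\chi$ that has a model contains $\chi_0$.

Suppose $G$ has a 3-colouring $\kappa$. The atoms $A(1)$, $B(i)$ for $i\in N$,
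and $R_v(1,\kappa(v))$, $S_v(\kappa(v),1)$, $B_v(\kappa(v))$ for all $v$ form a
$\chi_0$-model, with $\kappa(v)$ as the witness for $A\isa\exists R_v$ at $1$.
It is also a $\chi$-model for every $\chi\supseteq\chi_0$, so no proper
superset of $\chi_0$ is justified. Hence $\K\umodels A(1)$.

Suppose $G$ has no 3-colouring. In a $\chi_1$-model containing $A(1)$, the
$B_v$ would be nonempty subsets of $\{1,2,3\}$, disjoint for adjacent vertices,
which is impossible. So $\neg A(1)$ holds in all $\chi_1$-models, and
$\{B(1),B(2),B(3)\}$ is one of them. Hence $\chi_1$ is justified and
$\K\not\umodels A(1)$.

Finally, consequence from a fixed set of rules plus facts is in co-NP, since
the grounding has polynomial size and an answer set can be guessed and checked.
\qed
\end{proof}

By the same guess-and-check argument, Theorems~\ref{thm:main}
and~\ref{thm:safe} place instance checking in co-NP in their respective
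settings.

\section{Discussion and Conclusion}

\noindent\textbf{Related works.}
The semantics, the normal form, the overriding rules and the predicate
$\mathtt{all\_nrel}$ are due to Bozzato, Eiter and
Serafini~\cite{BES18,BES19}, whose auxiliary constants follow
Kr\"otzsch~\cite{Kr10}. The closest later work is their journal
version~\cite{BES22}, which introduces exception safety and states correctness
of a slightly modified program for exception-safe DKBs. Both of our
counterexamples are exception safe, but they are worked out for the rules
of~\cite{BES19}, and we make no claim about the modified rules. The translation
in~\cite{BES18} obtains negative information through tests for contradiction.
Example~\ref{ex:neg} shows that contrapositive rules do not replace such tests,
even in $\DLliteR$, while Lemma~\ref{lem:paths} shows that reachability does.

The tools in our proof are classical. The implication graph is that of Aspvall,
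Plass and Tarjan~\cite{APT79}, and the stepwise construction of a model goes
back to Even, Itai and Shamir~\cite{EIS76}. Artale et al.~\cite{ACKZ09} use
reductions of \textsl{DL-Lite} logics to two-literal clauses. Finite models for
$\DLliteR$ are studied by Rosati~\cite{Ro08}, and copies of witnesses are used
by Lutz et al.~\cite{LSTW13}. Arranging witnesses cyclically in three groups is
familiar from the finite model property of two-variable logic~\cite{GKV97}.

\smallskip\noindent\textbf{Summary and future directions.}
The main theorem of~\cite{BES19} is false for the program given there. With the
repaired program, it holds for all DKBs in normal form under the Herbrand
semantics with named exceptions, and for the exception-safe ones under the
unrestricted semantics, in both cases with unique names. We have not treated
reflexivity axioms, which~\cite{BES19} also excludes. A further question is how
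to handle Herbrand models with exceptions on Skolem terms, since
Lemma~\ref{lem:frames} relies on all unnamed elements obeying the same axioms.

\end{document}
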